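# Globally convergent non-linear BDDC deluxe solvers for fully implicit time discretizations of the Bidomain model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global convergence rate is proved for a non-linear Balancing Domain Decomposition by Constraints (BDDC) algorithm, applied to a monolithic Backward Euler step of the three-dimensional Bidomain model. We consider mass-lumped $Q_1$ elements on a logically Cartesian mesh with cubic subdomains. We assume that the nodal membrane current is strongly increasing after elimination of the gating variables, and that the subproblems are solved exactly.

From any initial guess, every iteration reduces the energy error at least by the factor $1-[C\rho(1+\log(H/h))^2]^{-1}$. Here $\rho$ is the global ratio of the conductivities, and $C$ does not depend on the ionic model, the time step or the number of subdomains. No upper bound on the stiffness of the current is needed. A variant with an explicit coarse problem has the same order of iteration count. The analysis also bounds the condition number of linear BDDC deluxe by $C\rho(1+\log(H/h))^2$ for every positive nodal reaction coefficient.

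## 1. Introduction

Simulations of the electrical activity of the heart rest on the Bidomain model [5], in which two degenerate reaction-diffusion equations are coupled with ordinary differential equations for the cell membrane. The ionic currents are stiff, which is the reason for treating them implicitly. The price is a large non-linear system at every time step. On a parallel machine, one wants to solve it in a number of iterations that depends neither on the number of processors nor on the membrane model.

Huynh [9] solves the monolithic system by Newton's method, with GMRES and a BDDC deluxe preconditioner for the Jacobian. The decoupled scheme is treated in [10]. These analyses concern one linearized system, and their bounds grow with the size of the reaction term relative to diffusion. They do not control the non-linear iteration. For the decoupled scheme, Barnafi, Huynh, Pavarino and Scacchi [2] prove convergence of quasi-Newton and non-linear conjugate gradient methods, under two-sided bounds on the derivative of the current.

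An alternative mentioned in [9] is to decompose the domain before linearizing, as in the non-linear FETI-DP and BDDC methods of Klawonn, Lanser and Rheinbach [11]. Globalization techniques exist for non-linear FETI-DP [12]. To our knowledge, however, the polylogarithmic estimate of the linear theory [6, 13] has no counterpart for these methods that is global and uniform in the non-linearity.

The main contribution of this paper is a non-linear BDDC algorithm with such an estimate (Theorem 5.1). It uses the usual vertex and edge constraints. Under the hypotheses listed below, it reduces the energy error by a factor $\varepsilon$ in

$$
O\big(\rho\,(1+\log (H/h))^2\log(1/\varepsilon)\big)
$$

iterations from any initial guess, uniformly in the ionic model, the time step and the number of subdomains. Each iteration also returns a guaranteed upper bound for the error. There are two further results.

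- The partially assembled non-linear problem can be replaced by logarithmically many independent subdomain problems and an explicit coarse problem with two unknowns per subdomain (Theorem 6.1).
- The ordinary linear BDDC deluxe preconditioner is robust with respect to any positive nodal reaction coefficient, however it varies inside the subdomains (Theorem 7.1).

The algorithm is not the one of [11], and it has two new ingredients. First, the deluxe scaling [7] is read as a rule for computing balanced interface fluxes from local Dirichlet problems. In this form it makes sense for non-linear problems. Second, the subdomain corrections of the transmembrane potential are averaged with the minmod limiter, known from conservation laws [15]. We show that this average extends into the subdomains without changing the sign or increasing the size of the correction at any node, at the usual cost of two logarithms. The ionic term is then controlled by convexity alone.

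Sign-preserving decompositions were used by Tai [17] and Badea, Tai and Wang [1] for obstacle problems. Park [14] used them to obtain Schwarz rates independent of a semilinear term. In three dimensions these two-level bounds grow algebraically in $H/h$, and algebraic deterioration of classical multilevel methods for obstacle problems is quantified in [4]. The tabulation in Section 6 adapts a device of Chen, Peng and Wang [3], who solve graph Laplacian problems with nodal constraints in nearly linear time by a randomized recursive method.

Our hypotheses are the following.

- The mesh is logically Cartesian, as in [9], and the subdomains are cubic blocks of elements.
- The membrane terms are mass-lumped, whereas [9] uses the consistent mass matrix.
- The nodal membrane current is strongly increasing, which in general limits the time step.
- Subproblems are solved exactly, and we do not estimate their cost.

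Our constant depends on the global conductivity ratio $\rho$, while the estimate in [9] involves only ratios within each subdomain. Proposition 7.1 shows that this dependence cannot be removed from Theorem 7.1. No numerical tests are reported.

The paper is organized as follows. Section 2 recalls the model, and Section 3 reduces a time step to a convex problem. Section 4 defines the algorithm and Section 5 proves the convergence rate. Sections 6 and 7 treat the explicit coarse problem and the linear preconditioner.

## 2. The cardiac electrical model

### 2.1 Bidomain model

In a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, the intra- and extracellular potentials $u_i,u_e$, the transmembrane potential $v=u_i-u_e$ and the vector $w$ of gating variables satisfy

$$
\begin{aligned}
\chi C_m\partial_t v-\operatorname{div}(D_i\nabla u_i)+I_{\rm ion}(v,w)&=I^i_{\rm app},\\
-\chi C_m\partial_t v-\operatorname{div}(D_e\nabla u_e)-I_{\rm ion}(v,w)&=I^e_{\rm app},\\
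\partial_t w&=R(v,w).
\end{aligned}
$$

We impose zero-flux boundary conditions and assume $\int_\Omega(I^i_{\rm app}+I^e_{\rm app})=0$. The tensors $D_i,D_e$ are symmetric and measurable, with eigenvalues in $[\sigma_m,\sigma_M]$ and $\sigma_m>0$. We set $\rho=\sigma_M/\sigma_m$.

### 2.2 Ionic current model

The functions $I_{\rm ion}$ and $R$ are restricted only by hypothesis (M) below. An example is the Rogers–McCulloch model [16],

$$
I_{\rm ion}=G_0v\Big(1-\frac v{v_{th}}\Big)\Big(1-\frac v{v_p}\Big)+k_1vw,\qquad R=k_2\Big(\frac v{v_p}-w\Big).
$$

The values used in [9] are $G_0=1.2$, $v_{th}=13$, $v_p=100$, $k_1=4.4$ and $k_2=0.012$.

## 3. Space discretization and implicit time scheme

### 3.1 Space discretization

We use isoparametric $Q_1$ elements on a mesh whose nodes are indexed by a box in $\mathbb Z^3$. The maps $F_K$ from the unit cube to the elements satisfy $|DF_K|\le C_sh$ and $|DF_K^{-1}|\le C_s/h$. **Throughout, $C$ denotes a positive constant that depends only on $C_s$.**

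Let $\varphi_x$ be the basis function of the node $x$, and let $m_x=\int_\Omega\varphi_x$. Set $a_{i,e}(\varphi,\psi)=\int_\Omega D_{i,e}\nabla\varphi\cdot\nabla\psi$.

### 3.2 Fully implicit time scheme

Given $v^{\rm old}$, $w^{\rm old}$ and the time step $\tau$, the Backward Euler equations at the node $x$ are

$$
\begin{aligned}
m_x\Big[\tfrac{\chi C_m}{\tau}(v-v^{\rm old})+I_{\rm ion}(v,w)\Big](x)+a_i(u_i,\varphi_x)&=(I^i_{\rm app},\varphi_x),\\
-m_x\Big[\tfrac{\chi C_m}{\tau}(v-v^{\rm old})+I_{\rm ion}(v,w)\Big](x)+a_e(u_e,\varphi_x)&=(I^e_{\rm app},\varphi_x),\\
w(x)-\tau R(v(x),w(x))&=w^{\rm old}(x).
\end{aligned}\tag{1}
$$

**Hypothesis (M).** For every node $x$ and every value $v(x)=s\in\mathbb R$, the third equation has a unique solution $w_x(s)$. The function

$$
g_x(s)=\tfrac{\chi C_m}{\tau}\big(s-v^{\rm old}(x)\big)+I_{\rm ion}(s,w_x(s))
$$

is continuous, and $g_x(s)-c_1s$ is non-decreasing for some $c_1>0$.

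**Remark 3.1.** For the model of Section 2.2, $w_x$ is affine and $g_x'$ is a quadratic polynomial. If $w^{\rm old}\ge0$, minimizing it gives

$$
g_x'\ge\frac{\chi C_m}{\tau}+G_0-\frac{G_0(v_{th}+v_p)^2}{3v_{th}v_p}\ge\frac{\chi C_m}\tau-2.73 .
$$

For $\chi C_m=1$, (M) therefore holds when $\tau\le0.36$, which is essentially the range of [9]. Decoupled schemes correspond to constant functions $w_x$. For them, (M) holds for every $\tau$ if the current is a sum of ohmic terms with non-negative conductances.

### 3.3 Properties of the discrete problem

Take $u=(v,u_e)$ as the unknown, and let $\phi_x$ be a primitive of $g_x$. Set

$$
a(u,u)=a_i(v+u_e,v+u_e)+a_e(u_e,u_e),\qquad \langle f,u\rangle=(I^i_{\rm app},v+u_e)+(I^e_{\rm app},u_e).
$$

The Jacobian of (1) is non-symmetric. After the elimination of $w$, however, (1) is the optimality condition for

$$
J(u)=\tfrac12a(u,u)-\langle f,u\rangle+\sum_xm_x\phi_x(v(x)).\tag{2}
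$$

The corresponding potential for the decoupled scheme appears in [2]. From now on we use only the following consequence of (M).

**Hypothesis (M′).** Each $\phi_x:\mathbb R\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\phi_x(s)-\frac{c_1}2s^2$ is convex, with $c_1>0$.

This also allows discontinuous currents and bounds on $v$.

Let $\mathbf 1_e$ be the constant function $(0,1)$. The functional $J$ is invariant under addition of multiples of $\mathbf 1_e$, and is strongly convex modulo this direction. Hence it has a minimizer $u^*$, unique up to such multiples. With $d^*=u^*-u$, the energy error satisfies

$$
\Delta(u):=J(u)-J(u^*)\ \ge\ \tfrac12a(d^*,d^*)+\tfrac{c_1}2\sum_xm_x\,d^*_v(x)^2.\tag{3}
$$

The subscripts $v$ and $e$ denote the two components of a function.

## 4. Dual-Primal Iterative Substructuring Methods

### 4.1 Non-overlapping dual-primal spaces

Divide the mesh into a Cartesian array of $N\ge2$ subdomains $\Omega_j$, each of $n^3$ elements, $n\ge2$. Set

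$$
H=nh,\qquad \ell=1+\log(H/h).
$$

The node set $X_j$ of $\overline\Omega_j$ is identified with $\{0,\dots,n\}^3$. We write $j\sim k$ if two subdomains share a face.

A *glob* $G$ is the node set of an open face, an open edge or a vertex of a subdomain that belongs to at least two subdomains. The set of these subdomains is $\mathcal N_G$. The interface $\Gamma$ is the union of the globs, and $I_j=X_j\setminus\Gamma$. A subdomain has at most 26 globs, and $|\mathcal N_G|\le8$.

Let $W_j$ be the space of $\mathbb R^2$-valued functions on $X_j$, and let $W=\prod_jW_j$. The subspace $\widehat W$ consists of the continuous functions. The partially assembled space $\widetilde W$, with $\widehat W\subset\widetilde W\subset W$, consists of the functions whose values at each vertex glob, and whose arithmetic means over each edge glob, agree between subdomains.

Restricting the integrals to $\Omega_j$ gives forms $a_j$ with matrices $A_j$, loads $f_j$, and weights $m_{j,x}>0$ with $\sum_jm_{j,x}=m_x$. These define local energies $J_j$ as in (2), and $J=\sum_jJ_j$ on $\widehat W$. For $z\in W$ we write $a(z)=\sum_ja_j(z_j,z_j)$.

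For a function $y$ on $X_j$, let $\bar y$ be its arithmetic mean, and set

$$
|y|_j^2=h\sum_{\{x,x'\}}|y(x)-y(x')|^2,\qquad \|y\|_j^2=h^3\sum_{x}|y(x)|^2 .
$$

The first sum is over pairs of adjacent nodes. For $z\in W$ set

$$
|z|^2=\sum_j|z_j|_j^2,\qquad p(z)=H\sum_{j\sim k}|\bar z_j-\bar z_k|^2,
$$

where each pair is counted once. Scaling on each element gives a number $\alpha=\sigma_m/C$ such that

$$
\alpha|y|_j^2\le a_j(y,y)\le C\rho\,\alpha|y|_j^2\qquad\text{for all }y\in W_j.\tag{4}
$$

### 4.2 Non-linear preconditioning

#### 4.2.1 Local problems and averaging

Let $V_G\subset\widehat W$ consist of the functions that vanish outside $G\cup\bigcup_{j\in\mathcal N_G}I_j$. Given interface values $y$, let $\mathcal H(y)$ be their extension that minimizes $J$. It is computed by independent Dirichlet problems on the subdomains.

The minmod of finitely many real numbers is the point of their convex hull closest to zero:

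$$
\operatorname{mm}(s_1,\dots,s_q)=\max\big(\min_ks_k,\ \min(0,\max_ks_k)\big).
$$

For $\zeta_1,\dots,\zeta_q\in\mathbb R^2$, let $\operatorname{av}(\zeta_k)\in\mathbb R^2$ consist of the minmod of the $v$-components and the arithmetic mean of the $e$-components. Directly from the definition:

- **(A1)** The $v$-component of $\operatorname{av}(\zeta_k)$ lies between $0$ and the $v$-component of each $\zeta_k$.
- **(A2)** We have $\operatorname{av}(\zeta,\dots,\zeta)=\zeta$ and $|\operatorname{av}(\zeta_k)-\operatorname{av}(\zeta_k')|^2\le\sum_k|\zeta_k-\zeta_k'|^2$.

The *limited average* of $z\in W$ is the interface function

$$
Ez(x)=\operatorname{av}\big(z_k(x):k\in\mathcal N_G\big),\qquad x\in G .
$$

#### 4.2.2 The non-linear BDDC iteration

**Algorithm 1.** Given $u\in\widehat W$ with $J(u)<\infty$, one iteration has three steps.

1. *Deluxe problems.* For every glob $G$, compute the minimizer $d_G$ of $J(u+d)$ over $d\in V_G$. With $q_j^G=A_j(u+d_G)-f_j$, define the fluxes
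$$
\lambda_j(x)=q^G_j(x)-\frac{m_{j,x}}{m_x}\sum_{k\in\mathcal N_G}q_k^G(x)\quad(x\in G,\ j\in\mathcal N_G),\qquad \lambda_j=0\ \text{on } I_j .
$$

2. *Partially assembled problem.* Set
$$
L_j(\zeta)=J_j(u+\zeta)-J_j(u)-\langle\lambda_j,\zeta\rangle,\qquad L(z)=\sum_jL_j(z_j).
$$
Compute a minimizer $z$ of $L$ over $\widetilde W$, and set $\eta=-L(z)$.

3. *Update.* For $t=1,\frac12,\frac14,\dots$ form
$$
u(t)=\mathcal H\Big(u+\tfrac1{27}\Big(t\,Ez+\sum_Gd_G\Big)\Big).
$$
Accept the first $u(t)$ that satisfies $J(u(t))\le J(u)-t\eta/27$.

The fluxes are balanced, that is, $\sum_j\lambda_j(x)=0$ at every node. Therefore

$$
L(y)=J(u+y)-J(u)\qquad\text{for all }y\in\widehat W.\tag{5}
$$

The minimizer in Step 1 exists and is unique, since $J$ is strongly convex along $V_G$. In Step 2, continuity at the vertices implies that $L$ is strongly convex on $\widetilde W$ modulo $\mathbf 1_e$. By (5), $L$ is invariant in that direction. So a minimizer exists, and any choice may be used.

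**Remark 4.1.** Let the $\phi_x$ be quadratic and $u=\mathcal H(u)$. Let $r$ be the interface residual, and let $S_G^{(j)}$ be the principal minors of the local Schur complements. Then $d_G=(\sum_kS_G^{(k)})^{-1}r_G$ on $G$, and the load that subdomain $j$ receives on $G$ in Step 2 is $S_G^{(j)}(\sum_kS_G^{(k)})^{-1}r_G$. Thus Steps 1 and 2 are exactly the scaled restriction and the partially assembled solve of linear BDDC deluxe. Only the update differs.

## 5. Convergence rate estimate

The following splitting takes the place of the usual bound for the averaging operator. It does not involve the ionic model.

**Lemma 5.1.** *There is $\kappa=C\rho\ell^2\ge1$ such that every $z\in W$ can be written as $z=z^0+\sum_Gz^G$ with the following properties.*

*(i) $z^0\in\widehat W$ and $z^0=Ez$ on $\Gamma$. The function $z_j^G$ vanishes if $j\notin\mathcal N_G$, and otherwise vanishes outside $I_j\cup G$.*

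*(ii) For every $j$ and $x\in X_j$, the $v$-components of $z_j^0(x)$ and of the $z_j^G(x)$ are multiples of $z_{j,v}(x)$, with non-negative coefficients that sum to one.*

*(iii) We have*

$$
a(z^0)+\sum_Ga(z^G)\le\kappa\Big(a(z)+\frac\alpha{18}p(z)\Big).
$$

*If $z\in\widetilde W$, the same bound holds without the term containing $p$.*

**Theorem 5.1.** *Consider the discretization and decomposition of Sections 3.1 and 4.1, and assume (M′). Let*

$$
\kappa=C\rho\Big(1+\log\frac Hh\Big)^2
$$

*be the constant of Lemma 5.1. For every $u^{(0)}\in\widehat W$ of finite energy, Algorithm 1 with exact subproblem solves is well defined, and Step 3 needs at most $2+\log_2\kappa$ trials. The iterates satisfy*

$$
\Delta(u^{(k)})\le\Big(1-\frac1{54\kappa}\Big)^k\Delta(u^{(0)}).\tag{6}
$$

*The number $\eta$ computed from an iterate $u$ satisfies*

$$
\Delta(u)\le\eta\le27\kappa\,\Delta(u).\tag{7}
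$$

*The constant $C$ is independent of $N$, $H$, $h$, $\tau$, $c_1$, the conductivities, the functions $\phi_x$ and the initial guess.*

By (3), estimate (6) gives geometric convergence of the potentials in the energy norm. The first inequality in (7) is a stopping criterion with no unknown constant.

### 5.1 Proof of the splitting lemma

We first collect estimates for a single subdomain. They are variants of standard ones [18, Chapter 4].

**Lemma 5.2.** *Let $y$ be a function on $X_j$ and let $\Lambda\subset X_j$ be a grid line parallel to an axis. Let $\bar y_\Lambda$ be the mean of $y$ over the $n-1$ inner nodes of $\Lambda$. Then*

$$
H^{-2}\|y-\bar y\|_j^2\le C|y|_j^2,\tag{8}
$$

$$
h\sum_{x\in\Lambda}|y(x)|^2\le C\big(\ell|y|_j^2+H^{-2}\|y\|_j^2\big),\tag{9}
$$

$$
H|\bar y_\Lambda-\bar y|^2\le C\ell|y|_j^2.\tag{10}
$$

*Moreover, for the globs $G\subset X_j$ there are functions $\vartheta_G:X_j\to[0,1]$, equal to $1$ on $G$ and to $0$ on the rest of $\Gamma\cap X_j$. At most one of them is non-zero at any node, and*

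$$
|\vartheta_Gy|_j^2\le C\ell\big(\ell|y|_j^2+H^{-2}\|y\|_j^2\big).\tag{11}
$$

*Proof.* Estimate (8) is the discrete Poincaré inequality. On $\{0,\dots,n\}^2$, the discrete Sobolev inequality [18, Lemma 4.15] gives

$$
\max|y|^2\le C\Big(\ell\sum_{\{x,x'\}}|y(x)-y(x')|^2+n^{-2}\sum_x|y(x)|^2\Big).
$$

Apply it on each grid plane orthogonal to $\Lambda$, sum, and multiply by $h$. This proves (9). Applying (9) and (8) to $y-\bar y$ proves (10).

For an edge or a vertex, let $\vartheta_G$ be the indicator function of $G$. Then $|\vartheta_Gy|_j^2\le Ch\sum_{x\in G}|y(x)|^2$, and (11) follows from (9).

For a face $F$, let $b_F(x)\in\{0,\dots,n\}$ be the lattice distance from $x$ to the plane of $F$. Let $r_F(x)$ be the smallest distance from $x$ to the planes of the other five faces of the cube. Define

$$
\vartheta_F(x)=1-\frac{b_F(x)}{r_F(x)}\quad\text{if }b_F(x)<r_F(x),\qquad \vartheta_F(x)=0\quad\text{otherwise}.
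$$

This function has the required boundary values. It is non-zero only where $F$ is the unique nearest face, which gives the disjointness.

Let $x,x'$ be adjacent, labelled so that $\vartheta_F(x)\ge\vartheta_F(x')$, and suppose $\vartheta_F(x)>0$. Put $b=b_F(x)$ and $r=r_F(x)$, so that $b<r$. If $r\ge2$, then

$$
\vartheta_F(x)-\vartheta_F(x')\le\frac{b+1}{r-1}-\frac br=\frac{r+b}{r(r-1)}\le\frac3r .
$$

The bound $3/r$ is trivial if $r=1$. The discrete product rule now gives

$$
|\vartheta_Fy|_j^2\le2|y|_j^2+Ch\sum_{x:\ \vartheta_F(x)>0}\frac{|y(x)|^2}{r_F(x)^2}.
$$

We always have $r_F\le n/2$. So where $\vartheta_F>0$, the distance $r_F$ is attained at one of the four faces adjacent to $F$. The nodes with $\vartheta_F>0$ and $r_F=r$ therefore lie on at most $4r$ grid lines. Applying (9) to each line and using $\sum_{r=1}^n4r/r^2\le C\ell$ proves (11). ∎

*Proof of Lemma 5.1.* Let $j,k\in\mathcal N_G$. Reflection in the coordinate planes that separate the two index cubes gives a bijection $\pi_{jk}:X_j\to X_k$. It preserves adjacency and fixes every node of $X_j\cap X_k$. We take $\pi_{jj}$ to be the identity. On all of $X_j$, define

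$$
y_j^G=z_j-\operatorname{av}\big(z_k\circ\pi_{jk}:k\in\mathcal N_G\big),\qquad z_j^G=\vartheta_G\,y_j^G .
$$

Set $z_j^G=0$ for $j\notin\mathcal N_G$, and $z^0=z-\sum_Gz^G$.

*(i)* At $x\in G$ we have $\vartheta_G(x)=1$, all other cutoffs vanish, and $\pi_{jk}x=x$. Hence $z_j^0(x)=Ez(x)$ for every $j\in\mathcal N_G$, and $z^0$ is continuous. The statement on supports follows from Lemma 5.2.

*(ii)* The function $z_j$ is one of the arguments of the average. By (A1), the $v$-component of $y_j^G(x)$ lies between $0$ and $z_{j,v}(x)$. So the $v$-component of $z_j^G(x)$ is $s_Gz_{j,v}(x)$ with $0\le s_G\le\vartheta_G(x)$. The coefficient of $z_j^0$ is $1-\sum_Gs_G$, which is non-negative.

*(iii)* Applying (A2) to each pair of adjacent nodes gives

$$
|y_j^G|_j^2\le C\sum_{k\in\mathcal N_G}|z_k|_k^2 .
$$

Comparing with the average of equal arguments $z_j(x)$ gives

$$
|y_j^G(x)|^2\le\sum_{k\in\mathcal N_G}|z_j(x)-z_k(\pi_{jk}x)|^2 .
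$$

Add and subtract the subdomain means and use (8):

$$
H^{-2}\|y_j^G\|_j^2\le C\sum_{k\in\mathcal N_G}\big(|z_k|_k^2+H|\bar z_j-\bar z_k|^2\big).
$$

Any two members of $\mathcal N_G$ are joined within $\mathcal N_G$ by at most three steps across faces. Thus (11), summed over $G$ and $j$, yields

$$
\sum_G|z^G|^2\le C\big(\ell^2|z|^2+\ell\,p(z)\big).\tag{12}
$$

Each subdomain has at most 26 globs, so $|z^0|^2$ satisfies the same bound. With (4), this proves the first assertion.

If $z\in\widetilde W$ and $j\sim k$, then $z_j$ and $z_k$ have the same mean over an edge of their common face. By (10),

$$
H|\bar z_j-\bar z_k|^2\le C\ell\big(|z_j|_j^2+|z_k|_k^2\big).
$$

Hence $p(z)\le C\ell|z|^2$. Inserting this in (12) proves the second assertion. ∎

### 5.2 Proof of the convergence rate

The limited average discards the pieces $z^G$. The next lemma shows that the deluxe corrections $d_G$ recover at least the energy that these pieces would have gained.

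**Lemma 5.3.** *Let $j\in\mathcal N_G$. The restriction of $d_G$ to $X_j$ minimizes $L_j$ among the functions in $W_j$ that vanish outside $I_j\cup G$.*

*Proof.* By optimality of $d_G$, at each node $x$ of $G$ or of $I_j$ there is a subgradient $\xi_x\in\partial\phi_x\big(v(x)+d_{G,v}(x)\big)$ such that

$$
\sum_{k:\,x\in X_k}q_k^G(x)+m_x(\xi_x,0)=0 .
$$

By the definition of $\lambda_j$, it follows that

$$
q_j^G(x)+m_{j,x}(\xi_x,0)-\lambda_j(x)=0\qquad\text{for }x\in I_j\cup G .
$$

These are the optimality conditions of the stated convex problem. ∎

**Lemma 5.4.** *Let $d_G$ and $L$ be computed from $u$, and let $z\in W$ and $\eta\ge0$. Suppose that either*

- *$z\in\widetilde W$ and $L(z)\le-\eta$, or*
- *$L(z)+\frac\alpha{36}p(z)\le-\eta$.*

*Then $J(u(t))\le J(u)-t\eta/27$ for all $0<t\le1/\kappa$.*

*Proof.* Write $L(y)=\frac12a(y)+\Psi(y)$. The functional $\Psi$ is the sum of a linear functional and of the terms

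$$
m_{j,x}\,\psi_x\big(y_{j,v}(x)\big),\qquad \psi_x(s)=\phi_x(v(x)+s)-\phi_x(v(x)).
$$

Each $\psi_x$ is convex and vanishes at $0$, so $\psi_x(\theta s)\le\theta\psi_x(s)$ for $0\le\theta\le1$. Split $z$ as in Lemma 5.1. The linear part of $\Psi$ is additive, and property (ii) applies to each nodal term. Hence

$$
\Psi(tz^0)+\sum_G\Psi(tz^G)\le t\,\Psi(z).
$$

By property (iii) and $t\kappa\le1$, in both cases of the hypothesis,

$$
L(tz^0)+\sum_GL(tz^G)\le t\,\Psi(z)+\frac{t^2}2\Big(a(z^0)+\sum_Ga(z^G)\Big)\le-t\eta .
$$

By property (i) and Lemma 5.3, $L(d_G)\le L(tz^G)$. Therefore

$$
L(tz^0)+\sum_GL(d_G)\le-t\eta.\tag{13}
$$

Let $y=\frac1{27}(tz^0+\sum_Gd_G)\in\widehat W$. On each $X_j$, this is a convex combination of $tz^0$, of at most 26 functions $d_G$, and of $0$. Since $L_j$ is convex and $L_j(0)=0$, summing over $j$ and using (13) gives $L(y)\le-t\eta/27$.

The functions $u+y$ and $u(t)$ have the same interface values. By the definition of $\mathcal H$ and (5),

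$$
J(u(t))\le J(u+y)=J(u)+L(y)\le J(u)-t\eta/27. \qquad ∎
$$

*Proof of Theorem 5.1.* The error $d^*=u^*-u$ belongs to $\widehat W\subset\widetilde W$. By (5),

$$
-\eta=\min_{\widetilde W}L\le L(d^*)=-\Delta(u).
$$

This is the first inequality in (7). Lemma 5.4 with $t=1/\kappa$ gives $J(u^*)\le J(u)-\eta/(27\kappa)$, which is the second.

By the same lemma, Step 3 stops at the latest when $t=2^{-\lceil\log_2\kappa\rceil}$. This bounds the number of trials and shows that the accepted $t$ is at least $1/(2\kappa)$. The new iterate $u^+$ thus satisfies

$$
\Delta(u^+)\le\Delta(u)-\frac\eta{54\kappa}.\tag{14}
$$

Since $\eta\ge\Delta(u)$, estimate (6) follows. ∎

**Remark 5.1.** If the component $u_e$ is deleted everywhere, the same proof applies to scalar problems such as the Monodomain model. The condition $c_1>0$ was used only for the existence of the minimizers. In the scalar case, existence also follows from Dirichlet conditions on $\partial\Omega$. Theorem 5.1 therefore covers the three-dimensional obstacle problem on these meshes: take $\phi_x$ to be the indicator function of a closed interval, reduced to a point at boundary nodes.

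## 6. An explicit coarse problem

Step 2 couples the subdomains through few unknowns, but the resulting coarse functional is known only through local non-linear solves. We now replace it with a functional that is assembled in advance, by one round of independent subdomain problems.

Let $\gamma=\alpha H$. For $s\in\mathbb R$, define

$$
\Theta_j(s)=\min\Big\{L_j(\zeta)+\frac\gamma2(\bar\zeta_v-s)^2:\ \zeta\in W_j,\ \bar\zeta_e=0\Big\},\tag{15}
$$

and let $\zeta_j(s)$ be the unique minimizer. The function $\Theta_j$ is finite and convex, and $\Theta_j(0)\le0$. Also, $\Theta_j(s)-\frac\gamma2s^2$ is concave, being a minimum of affine functions. One parameter suffices for both potentials, because

$$
L_j(\zeta+b\mathbf 1_e)=L_j(\zeta)+bL_j(\mathbf 1_e),\qquad \sum_jL_j(\mathbf 1_e)=0 .
$$

Fix $\varepsilon\in(0,1)$ and any positive upper bound $\Delta_0\ge\Delta(u^{(0)})$. Let $m_{\min}=\min_xm_x$ and

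$$
\delta^2=\frac{\varepsilon\Delta_0}{7N\gamma}.
$$

Let $P$ be the least positive integer such that $s_{\max}=2^P\delta$ satisfies $s_{\max}^2\ge\Delta_0/(c_1m_{\min}n^3)$.

**Algorithm 2** is Algorithm 1 with Step 2 replaced by the following.

2′. On each subdomain, solve (15) for $s\in\{0,\pm\delta,\pm2\delta,\dots,\pm2^P\delta\}$. Let $\hat\Theta_j$ and $\hat\zeta_j$ be the piecewise linear interpolants of the results. Minimize

$$
\mathcal C(\mu)=\sum_j\big[\hat\Theta_j(s_j)+b_jL_j(\mathbf 1_e)\big]+\frac\gamma2\sum_{j\sim k}|\mu_j-\mu_k|^2
$$

over $\mu_j=(s_j,b_j)\in[-s_{\max},s_{\max}]\times\mathbb R$. At a minimizer, set $z_j=\hat\zeta_j(s_j)+b_j\mathbf 1_e$ and $\eta=-\mathcal C(\mu)$.

The coarse problem separates into a linear graph Laplace problem for $b$, and a graph Laplace problem with convex piecewise linear nodal terms for $s$. It has a minimizer, and $\eta\ge-\mathcal C(0)\ge0$.

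**Theorem 6.1.** *Under the hypotheses of Theorem 5.1, the iterates of Algorithm 2 satisfy $\Delta(u^{(k)})\le\varepsilon\Delta_0$ for all $k\ge1404\,\kappa\log(2/\varepsilon)$. Each iteration solves:*

- *one deluxe problem per glob;*
- *$2P+3$ mutually independent problems (15) per subdomain, where $P\le C\log\big(2+N\sigma_m/(\varepsilon c_1H^2)\big)$;*
- *one explicit coarse problem with $2N$ unknowns;*
- *at most $2+\log_2\kappa$ Dirichlet problems per subdomain.*

*Proof.* The bound on $P$ follows from its definition and $m_{\min}n^3\ge H^3/C$.

*Descent.* The functional in (15) is jointly convex in $(\zeta,s)$. Therefore

$$
L_j(z_j)+\frac\gamma2|\bar z_j-\mu_j|^2\le\hat\Theta_j(s_j)+b_jL_j(\mathbf 1_e).
$$

Each subdomain has at most six face neighbours, so

$$
\alpha\,p(z)\le3\gamma\sum_{j\sim k}|\mu_j-\mu_k|^2+18\gamma\sum_j|\bar z_j-\mu_j|^2 .
$$

Together these give $L(z)+\frac\alpha{36}p(z)\le\mathcal C(\mu)=-\eta$. Lemma 5.4 applies. Hence the bound on the number of trials and inequality (14) remain valid. In particular, $\Delta(u)\le\Delta_0$ at every iterate. It remains to bound $\eta$ from below.

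*Comparison with the error.* Let $j\sim k$. The difference $\bar d_j^*-\bar d_k^*$ is the mean over $X_j$ of $d^*(x)-d^*(\pi_{jk}x)$. Since $d^*$ is continuous, each term is a sum of at most $2n$ differences along a grid line. The Cauchy–Schwarz inequality gives

$$
H|\bar d^*_j-\bar d^*_k|^2\le2\big(|d^*|_j^2+|d^*|_k^2\big).
$$

Summing and using (4), we obtain $\alpha\,p(d^*)\le12\,a(d^*)$.

Let $\theta=1/13$ and $\mu_j^*=(s_j^*,b_j^*)=\theta\bar d_j^*$. Test (15) with $\zeta=\theta d^*-b_j^*\mathbf 1_e$, and use the convexity of $\Psi$:

$$
\begin{aligned}
\sum_j\big[\Theta_j(s_j^*)+b_j^*L_j(\mathbf 1_e)\big]+\frac\gamma2\sum_{j\sim k}|\mu_j^*-\mu_k^*|^2
&\le L(\theta d^*)+6\theta^2a(d^*)\\
&\le\theta L(d^*)+\Big(6\theta^2-\frac{\theta(1-\theta)}2\Big)a(d^*)\\
&=-\frac{\Delta(u)}{13}.
\end{aligned}\tag{16}
$$

*Effect of the table.* We claim that, for $|s|\le2s_{\max}$,

$$
\hat\Theta_j(s/2)\le\tfrac12\Theta_j(s)+\gamma\delta^2/8.\tag{17}
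$$

It suffices to consider $s\ge0$. If $s/2\le\delta$, concavity of $\Theta_j(s)-\frac\gamma2s^2$ bounds the interpolation error by $\gamma\delta^2/8$. Convexity and $\Theta_j(0)\le0$ then give (17).

If $s/2>\delta$, then $s/2$ lies between two table points $r$ and $2r$, both in $[0,s]$. At these points $\Theta_j$ lies below the linear function $r'\mapsto(r'/s)\Theta_j(s)$. The same holds for the interpolant between them, which proves (17).

By (3), $(\bar d^*_{j,v})^2\le2\Delta_0/(c_1m_{\min}n^3)$, so $\mu^*/2$ is admissible. From (16) and (17),

$$
\eta\ge-\mathcal C(\mu^*/2)\ge\frac{\Delta(u)}{26}-\frac{N\gamma\delta^2}8\ge\frac1{26}\Big(\Delta(u)-\frac{\varepsilon\Delta_0}2\Big).
$$

Inserting this in (14) yields

$$
\Delta(u^+)-\frac{\varepsilon\Delta_0}2\le\Big(1-\frac1{1404\kappa}\Big)\Big(\Delta(u)-\frac{\varepsilon\Delta_0}2\Big),
$$

and the theorem follows. ∎

## 7. Consequences for Newton–Krylov solvers

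### 7.1 The linear BDDC deluxe preconditioner

If the $g_x$ are differentiable, Newton's method for (2) leads to the local forms

$$
K_j(y,y)=a_j(y,y)+\sum_{x\in X_j}m_{j,x}c_x\,y_v(x)^2,\qquad c_x=g_x'(v(x))>0.\tag{18}
$$

The coefficient $c_x$ follows the excitation front and bears no relation to the subdomains.

Let $S^{(j)}$ be the Schur complements of the $K_j$, and let $S_G^{(j)}$ be their principal minors. Let $\widetilde S$ and $\widehat S$ be the partially and fully assembled Schur complements, and set $|z|_S^2=\sum_jz_j^TS^{(j)}z_j$. The deluxe average, acting on all nodal values of each glob, and the preconditioner are

$$
(E_Dz)_G=\Big(\sum_{j\in\mathcal N_G}S_G^{(j)}\Big)^{-1}\sum_{j\in\mathcal N_G}S_G^{(j)}z_{j,G},\qquad M^{-1}=E_D\widetilde S^{-1}E_D^T .
$$

We work modulo $\mathbf 1_e$, so that $\widetilde S$ is positive definite.

We use the algebraic BDDC theory [13] in the following form. Let $E_D$ be any linear projection of the partially assembled interface space $\widetilde W_\Gamma$ onto its continuous subspace. Then all eigenvalues of $M^{-1}\widehat S$ are at least $1$, and the largest is

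$$
\omega=\sup_{0\ne z\in\widetilde W_\Gamma}\frac{|E_Dz|_S^2}{|z|_S^2}.
$$

**Theorem 7.1.** *Consider the discretization and decomposition of Sections 3.1 and 4.1, with vertex and edge constraints. For arbitrary numbers $c_x>0$ in (18), the BDDC deluxe preconditioner satisfies*

$$
\operatorname{cond}(M^{-1}\widehat S)\le2+52\kappa\le C\rho\Big(1+\log\frac Hh\Big)^2 .
$$

*Proof.* Extend $z\in\widetilde W_\Gamma$ to the subdomains with minimal $K_j$-energy, and split the extension as in Lemma 5.1. The vector $(E_Dz)_G$ minimizes $\sum_j|z_{j,G}-y|^2_{S_G^{(j)}}$ over $y$. Compare it with $y=(Ez)_G$. The function $z_j^G$ extends $z_{j,G}-(Ez)_G$ and vanishes on the rest of the interface. Hence

$$
\sum_{j\in\mathcal N_G}|z_{j,G}-(E_Dz)_G|^2_{S_G^{(j)}}\le\sum_{j\in\mathcal N_G}K_j(z_j^G,z_j^G).
$$

Sum over $G$. By property (iii), the diffusion terms are at most $\kappa\,a(z)$. By property (ii), the reaction terms are at most $\sum_{j,x}m_{j,x}c_xz_{j,v}(x)^2$. The total is at most $\kappa|z|_S^2$.

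With at most 26 globs per subdomain, we obtain $|z-E_Dz|_S^2\le26\kappa|z|_S^2$. Therefore $\omega\le2+52\kappa$. ∎

The corresponding bound for the deluxe average in [9, Lemma 5.1] contains a factor of order $H^2(\chi C_m/\tau+K_{M,I})/\sigma_m$, where $K_{M,I}$ bounds the ionic derivative, and a third power of the logarithm. Neither appears in Theorem 7.1.

### 7.2 The role of the scaling and of the conductivity ratio

**Proposition 7.1.** *Take two subdomains of a uniform Cartesian mesh. Let $D_i=D_e=\sigma I$ in $\Omega_1$, with $\sigma\ge1$, and $D_i=D_e=I$ in $\Omega_2$. Let $c_x=H^{-2}$ on $X_1$ and $c_x=h^{-2}$ on $I_2$.*

*(i) If $\sigma=1$ and the deluxe average is replaced by the arithmetic one, then $\omega\ge C^{-1}H/h$.*

*(ii) With the deluxe average, $\omega\ge C^{-1}\min\{H/h,\ \sigma/\ell\}$.*

*Proof.* Let $F$ be the common face, and let $\partial F$ be the union of its edges and vertices. Set $z_1=(1,0)$ on $X_1$. Set $z_2=(1,0)$ on $\partial F$ and $z_2=0$ elsewhere. Then $z\in\widetilde W$, and $|z|_S^2\le\sum_jK_j(z_j,z_j)\le CH$.

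Let $y\in\widehat W$ be any extension of the averaged interface function. For both averages, $y_v=1$ on $\partial F$. Let $\nu$ be the mean of $y_v$ over $F$. Each $x\in F$ has a neighbour $x'\in I_2$, so

$$
K_2(y,y)\ge\frac hC\sum_{x\in F}\big[(y_v(x)-y_v(x'))^2+y_v(x')^2\big]\ge\frac{nH\nu^2}C .
$$

In case (i), $\nu=1/2$, which proves the claim. The same estimate proves (ii) if $\nu\ge1/2$.

If $\nu<1/2$, apply (10) in $X_1$ to an edge of $F$ and to the grid lines that make up $F$. This gives $H/4\le H(1-\nu)^2\le C\ell|y_v|_1^2$. Hence $K_1(y,y)\ge\sigma H/(C\ell)$, which completes (ii). ∎

In case (i), the standard conductivity and stiffness scalings both reduce to the arithmetic average. So neither can replace the deluxe scaling in Theorem 7.1. By (ii), the linear dependence on $\rho$ in the eigenvalue bound is sharp up to logarithmic factors for $\rho\le H/h$.

## 8. Conclusion

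We have constructed a non-linear BDDC deluxe iteration for the monolithic, mass-lumped Backward Euler step of the Bidomain model. On logically Cartesian meshes, for strongly increasing nodal currents and with exact subproblem solves, it converges from any initial guess. Its rate depends only on the mesh regularity, the conductivity ratio and $\log(H/h)$. The same splitting gives an explicit coarse problem, and a bound for linear BDDC deluxe that is independent of the reaction coefficient.

The iteration count is that of a preconditioned gradient method. Whether it can be reduced to $O(1+\log(H/h))$, as conjugate gradients do in the linear case, remains open. The consistent mass matrix, time steps that violate (M), and parallel performance are also left for future work.
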